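# The Value of Commitment in Evidence Games with Many Senders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver who makes a yes-or-no decision on the hard evidence of one biased sender gains nothing from commitment. We determine when this remains true with several senders whose evidence may be correlated. We consider finite environments that satisfy a regularity condition, and ask that commitment be worthless for every structure of public and private evidence. Equilibrium does as well as the best dominant-strategy mechanism if and only if each sender's evidence matters only through one likelihood ratio and favorable news never turns approval into rejection. It does as well as the best Bayesian mechanism if and only if the senders' states are independent and the receiver's payoff is additive. When all senders testify about the same state, the first condition says exactly that there are two states. With three states and two senders, there are evidence structures under which no finite procedure that the receiver observes in full recovers more than an arbitrarily small share of the gain from commitment. With affiliated binary states, increasing differences and inconclusive evidence, the positive result extends to finitely many ordered actions: purifiable truthful equilibria attain the best deterministic dominant-strategy mechanism.

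JEL Codes: C72, D82, D83

## 1. Introduction

Decisions based on evidence rarely rest on a single source. A court hears the prosecution and the defense, and a regulator hears every firm with a stake in a project. Each party can withhold what it knows but cannot fabricate it. The parties also speak about the same events, so their evidence is correlated.

With one sender, the central result on such games is that the receiver does not need to bind himself to a rule. Some equilibrium gives him the payoff of the optimal mechanism. Glazer and Rubinstein (2006) prove this for two actions and any finite set of states. Sher (2011) and Hart, Kremer and Perry (2017, henceforth HKP) extend it to ordered actions. Jiang (2022) treats two states and finitely many actions. He shows that small shocks to the receiver's payoff select equilibria that attain the optimal deterministic mechanism.

With several senders, the main positive result is due to Ben-Porath, Dekel and Lipman (2019, henceforth BDL). They allow general allocation problems, but require independent types and a receiver payoff that is additive across senders. This excludes two witnesses to the same crime.

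Our starting point is a feature of Jiang's model: equilibrium disclosure is the same for every distribution of the receiver's shocks. From one sender's point of view, the testimony of the others is just another shock. This suggests that his two-state assumption, which looks like a convenience, may be what allows the result to survive with many senders. We show that this is so, and we characterize the environments in which it survives.

We study two actions, any finite number of senders on either side, and an arbitrary joint distribution of finitely many states. Under a regularity condition, we obtain three results.

1. Commitment to a *dominant-strategy* mechanism is worthless for all evidence structures if and only if each sender's states reduce to two and a no-reversal condition holds (Theorem 1). Binary states that are affiliated qualify under any increasing payoff.
2. Commitment to a *Bayesian* mechanism is worthless for all evidence structures if and only if states are independent and payoffs are additive (Theorem 3). For yes-or-no decisions, BDL's assumptions are therefore necessary.
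3. With two senders, or with a common state, richer procedures do not help. Either one round of disclosure always attains the dominant-strategy optimum, or there are evidence structures under which every finite procedure observed by the receiver loses almost all of the gain from commitment (Theorem 4 and Corollary 5).

Theorem 6 extends the positive result, together with Jiang's equilibrium selection, to finitely many ordered actions when states are binary and affiliated.

Several ideas come from earlier work. Assembling an equilibrium from separate one-sender games is the method of BDL. Kartik, Lee and Suen (2026) show, for a common binary state and all-or-nothing evidence, that costless disclosure by one sender does not depend on the others. Our question is whether such behavior is optimal among mechanisms. For a common binary state, our argument resembles the product property of least favorable distributions in robust testing (Huber and Strassen, 1973).

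Bayesian mechanisms can exploit correlation (Crémer and McLean, 1988), and Silva (2020) shows that imperfect evidence can make commitment valuable. Kattwinkel, Niemeyer, Preusser and Winter (2026) find that additivity decides whether an unbiased principal can profitably elicit independent soft information from two opposed agents. Our reduction to two states compares indifference surfaces, in the spirit of Feng, Niemeyer and Wu (2023). The bound for long procedures uses a biconvex function, following Aumann and Hart (1986).

Section 2 gives an example, Section 3 sets up the model, and Section 4 states the results. Section 5 concludes. The Appendix contains all proofs.

## 2. A Simple Example

A regulator decides whether to certify an aircraft. The airframe maker and the engine maker both want certification. The design is *untested*, *sound* or *flawed*, with probabilities $4/20$, $9/20$ and $7/20$. Certifying pays the regulator $1$ if the design is sound and $-1$ otherwise. Refusing pays $0$.

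Each firm may hold a record of a fault found in testing, which it can show or withhold. Neither firm has a record if the design is untested, and both have one if it is flawed. If it is sound, each has one independently with probability $2/3$. In units of $1/20$, certifying in each event adds the following to the regulator's expected payoff.

| | Firm 2 has no record | Firm 2 has a record |
|---|---|---|
| Firm 1 has no record | $-3$ | $2$ |
| Firm 1 has a record | $2$ | $-3$ |

*2.1. Commitment.* Suppose the regulator promises to certify whenever at least one record is shown. Showing is then dominant, and he earns $2+2-3=1$.

If a single firm held both records, he would not need the promise. That firm could show exactly one record, choosing at random when it has two. A lone record would be worth $2-3/2>0$, so certifying would be optimal.

*2.2. Equilibrium.* Let the two firms show their records with probabilities $\alpha$ and $\beta$. The regulator refuses after two records. He also refuses after none, since that event is worth an average of $-3,-1,-1$ and $-2$. His payoff is therefore
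$$\alpha(3\beta-1)^+ + \beta(3\alpha-1)^+ .$$
This is at most $2/3$ unless both probabilities exceed $1/3$. If they do, a lone record is certified. A firm with a record believes that the other has one with probability $11/13$, and it is willing to show only if the other shows with probability at most $1/2$. Hence $\alpha,\beta\le 13/22$, and the payoff is at most $221/242<1$.

*2.3. Discussion.* All three states are needed. Without the flawed state, a record is good news and full disclosure is an equilibrium. Without the untested state, the best dominant-strategy rule is to certify always, which needs no commitment. With three states, a record is good news when the other firm has none and bad news when it has one.

## 3. The Evidence Game

There are $n\ge2$ senders (she) and a receiver (he).

*3.1. Payoffs.* Sender $i$'s evidence concerns a state $\omega_i$ in a finite set $\Omega_i$. The profile $\omega$ has an arbitrary prior $\pi$. The state is *common* if the sets $\Omega_i$ coincide and $\pi$ is concentrated on the diagonal.

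The receiver approves ($a=1$) or rejects ($a=0$), and gets $a\,g(\omega)$. Sender $i$ gets $s_ia$, where $s_i\in\{-1,1\}$ is known. These data form an *environment*. Write $h(\omega)=\pi(\omega)g(\omega)$. For $f=(f_1,\dots,f_n)$ with $f_i\in\mathbb R^{\Omega_i}$, define the multilinear forms
$$P(f)=\sum_\omega \pi(\omega)\prod_i f_i(\omega_i),\qquad H(f)=\sum_\omega h(\omega)\prod_i f_i(\omega_i).$$
After conditionally independent signals with likelihoods $f_1,\dots,f_n$, approval is worth $H(f)/P(f)$. We write $f\gg0$ if all entries are positive.

*3.2. Evidence and disclosure.* An *evidence structure* gives each sender a finite set $E_i$ of types with a preorder $\precsim_i$. Type $e$ can disclose any $m\precsim_i e$. Each type has a nonzero likelihood vector $f_i^e\in\mathbb R_+^{\Omega_i}$, and $\bar f_i=\sum_e f_i^e\gg0$. The probability of $(\omega,e)$, for $e\in E=\prod_iE_i$, is proportional to $\pi(\omega)\prod_i f_i^{e_i}(\omega_i)$.

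The vector $\bar f_i$ is the likelihood of whatever is already public about $\omega_i$. With a common state, a statement about all evidence structures thus covers all priors with the same support.

*3.3. Strategies and equilibrium.* Sender $i$ discloses $m$ with probability $\sigma_i(m|e)$. The receiver approves with probability $\rho(m_1,\dots,m_n)$. He interprets an on-path message $m$ of sender $i$ by the likelihood
$$b_i^m=\sum_e\sigma_i(m|e)f_i^e .$$
Off path, $b_i^m$ is any convex combination of the vectors $f_i^e$ with $e\succsim_i m$.

In an *equilibrium*, each type maximizes her expected payoff, and at each message profile $m$ the receiver approves if $H(b^m)>0$ and rejects if $H(b^m)<0$. His action is unrestricted after mutually contradictory messages, where $P(b^m)=H(b^m)=0$. Our negative results use only on-path optimality, so they hold for all Nash equilibria.

*3.4. Mechanisms.* An *outcome* is a map $\gamma:E\to[0,1]$ giving the probability of approval. Up to a positive constant, it pays the receiver
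$$W(\gamma)=\sum_e H(f^e)\gamma(e).$$
By the revelation principle (Bull and Watson, 2007), we identify mechanisms with incentive compatible outcomes.

- $\gamma$ is a *dominant-strategy mechanism* if $s_i\gamma(e_i,e_{-i})$ is $\precsim_i$-increasing in $e_i$ for all $i$ and $e_{-i}$.
- $\gamma$ is a *Bayesian mechanism* if, for all $i$ and $m\precsim_i e_i$,
$$s_i\sum_{e_{-i}}P(f^e)\,[\gamma(e_i,e_{-i})-\gamma(m,e_{-i})]\ge0 .$$

Throughout, "increasing" and "decreasing" are meant weakly. Let $V_D$ and $V_B$ be the optimal payoffs in the two classes. Let $V_0=H(\bar f)^+$ be the payoff from deciding without testimony. Then $V_0\le V_D\le V_B$.

*3.5. Regularity.* An environment is *regular* if the following hold for every $i$.

- **(R1)** Her evidence can be decisive: $H(f_i,y)>0>H(f_i',y)$ for some nonnegative $f_i,f_i'$ and some nonnegative profile $y$ of the other senders.
- **(R2)** Her evidence cannot make the receiver indifferent whatever the others know: $H(f_i,\cdot)\not\equiv0$ for every nonzero $f_i\ge0$.
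- **(R3)** Inconclusive evidence of the others cannot make him indifferent whatever she knows: $H(\cdot,y)\not\equiv0$ for every $y\gg0$.

For example, a common state is regular if every state has positive probability and $g$ is nonzero in every state and takes both signs.

## 4. The Value of Commitment

*4.1. Dominant-strategy mechanisms.* An environment has *poles* if each $\Omega_i$ contains two states $0_i,1_i$ such that
$$h(\omega_i,\cdot)=p_i^0(\omega_i)\,h(0_i,\cdot)+p_i^1(\omega_i)\,h(1_i,\cdot)\quad\text{for all }\omega_i,$$
for some $p_i^0,p_i^1\ge0$ with $p_i^0+p_i^1\gg0$. For the receiver's purposes, every state is then a mixture of the two poles. Identifying profiles of poles with $\theta\in\{0,1\}^n$, we have
$$H(f)=\sum_\theta h(\theta)\prod_i\langle p_i^{\theta_i},f_i\rangle. \tag{1}$$
So sender $i$'s evidence affects the decision only through
$$\nu_i(f_i)=\frac{\langle p_i^1,f_i\rangle}{\langle p_i^0+p_i^1,f_i\rangle}.$$

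A *reversal* consists of an upper set $U\subset\{0,1\}^n$ and likelihood ratios $z\in(0,\infty)^n$ such that
$$\sum_{\theta\in U}h(\theta)z^\theta<0<\sum_{\theta\notin U}h(\theta)z^\theta,\qquad z^\theta=\prod_i z_i^{\theta_i}.$$
That is, after some signals the receiver would reject on learning that the profile of poles is high and approve on learning that it is low.

**Theorem 1.** *In a regular environment, the following are equivalent.*

*(a) For every evidence structure, some equilibrium gives the receiver at least $V_D$.*

*(b) For every evidence structure, some equilibrium outcome is a deterministic dominant-strategy mechanism with payoff $V_D$, and each sender's messages in that equilibrium are optimal against all messages of the others.*

*(c) The environment has poles that admit no reversal.*

*The implication from (c) to (b) does not require regularity.*

Condition (c) does not involve the signs $s_i$, so it does not matter whether the senders are allies or adversaries.

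The equilibrium in (b) has each sender play her own one-sender truth-leaning equilibrium. Among the types that pool on a message, those with additional evidence have worse news for their side. A mechanism can separate them only by treating them better. Conditional on the equilibrium messages, every dominant-strategy mechanism therefore approves with a probability that *decreases* in $\theta$. Such a rule can beat a constant decision only if there is a reversal.

When $\Omega_i=\{0,1\}$ for all $i$, condition (c) holds in two broad cases.

- *Affiliation.* Suppose $\pi(\omega\vee\omega')\pi(\omega\wedge\omega')\ge\pi(\omega)\pi(\omega')$ and $g$ is increasing on the support of $\pi$. This includes a common binary state. The measure proportional to $\pi(\theta)z^\theta$ is again affiliated. Under an affiliated measure, functions that are increasing on its support have nonnegative covariance (Fortuin, Kasteleyn and Ginibre, 1971, henceforth FKG). A reversal would give $g$ and $\mathbf 1_U$ negative covariance.
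- *Proof of every element.* Suppose $g$ is positive only at $(1,\dots,1)$. Then there is no reversal under any prior, since every nonempty upper set contains that point.

The failure in Section 2 has a simple form. A *crossing* for sender $i$ consists of nonnegative vectors $f,f'$ and nonnegative profiles $y,y'$ of the others with
$$H(f,y)>0>H(f',y),\qquad H(f,y')<0<H(f',y').$$
One might expect commitment to be worthless whenever no sender has a crossing. This is true for two senders but false in general.

**Proposition 2.** *(i) In a regular environment with $n=2$, the conditions of Theorem 1 hold if and only if there is no crossing. (ii) For arbitrarily large $n$, there is a regular environment with independent binary states and no crossing in which they fail.*

In (ii), the receiver gains by committing to a voting rule that no small coalition can sway.

*4.2. Bayesian mechanisms.* Bayesian mechanisms can also screen the senders by their beliefs about each other. This leaves only one case.

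**Theorem 3.** *In a regular environment, some equilibrium attains $V_B$ for every evidence structure if and only if $\pi$ is a product measure and $g(\omega)=\sum_i g_i(\omega_i)$ for some functions $g_i$.*

The "if" part is essentially a special case of BDL's theorem. We include a short proof for our game.

*4.3. Open procedures.* A receiver who cannot commit to a decision might still design the hearing. An *open procedure* is a finite game with perfect recall in which the senders, the receiver and chance move. A sender's available moves may depend on her type, provided that a type can make every move available to a type with less evidence. The receiver observes all moves and then chooses his action freely. This covers cheap talk, cross-examination, random speaking orders and private interviews.

Call a crossing *pairwise* if $y$ and $y'$ differ for only one sender. When $n=2$, every crossing is pairwise.

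**Theorem 4.** *Suppose a regular environment has a pairwise crossing. For every $\kappa>0$ there is an evidence structure, with at most two types per sender, such that $V_D>V_0$ and every Nash equilibrium of every open procedure gives the receiver at most*
$$V_0+\kappa\,(V_D-V_0).$$

**Corollary 5.** *Let $n\ge2$ senders have evidence about a common state. Suppose every state has positive probability, and $g$ is nonzero in every state and takes both signs. With two states, one round of disclosure attains $V_D$ for every evidence structure. With three or more states, the conclusion of Theorem 4 holds.*

It matters that the receiver sees the whole hearing. If a clerk ran the optimal mechanism and reported only its verdict, the receiver would follow it, because the mechanism does at least as well as either constant decision.

*4.4. Many actions and purifiable truthful equilibrium.* Now let the receiver choose from $A=\{a_1<\dots<a_K\}\subset\mathbb R$, where $K\ge2$, with payoff $u(a,\omega)$. Sender $i$ still gets $s_ia$. A deterministic dominant-strategy mechanism is a map $\gamma:E\to A$ with $s_i\gamma$ increasing in $e_i$ for each $i$.

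We adapt the solution concept of Jiang (2022). In a *disturbed game*, the receiver's payoff is $u(a,\omega)+\zeta(a)$. He privately observes $\zeta\in\mathbb R^A$, which is independent of $(\omega,e)$ and has an absolutely continuous law with full support. An equilibrium is *truth-leaning* if every type discloses fully whenever that is optimal, and $b_i^m=f_i^m$ off path. A *purifiable truthful equilibrium* is a limit of the disclosure strategies, beliefs and action distributions of such equilibria as $\zeta$ converges in distribution to $0$.

**Theorem 6.** *Let $\Omega_i=\{0,1\}$, and let $\pi$ be affiliated with nondegenerate marginals. Suppose $u(a',\omega)-u(a,\omega)$ is strictly increasing on the support of $\pi$ whenever $a'>a$, and $f_i^e\gg0$ for all $i$ and $e$. Then a purifiable truthful equilibrium exists, and each one gives the receiver the payoff of the optimal deterministic dominant-strategy mechanism.*

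## 5. Conclusion

With one sender and two actions, commitment is worthless however many states there are. With several senders, it is worthless only under restrictions that we have identified exactly for regular environments. Against Bayesian mechanisms, they are independence and additivity. Against dominant-strategy mechanisms, correlation is allowed, but each sender's evidence must bear on a single yes-or-no question and there must be no reversal.

Two questions remain open. With more than two actions we give only sufficient conditions. With three or more senders and no pairwise crossing, we do not determine when longer procedures can replace commitment.

## Appendix. Proofs

Renaming the two actions replaces $(H,s)$ by $(-H,-s)$ and shifts all receiver payoffs by one constant. We use this symmetry freely.

### A.1. One sender

We use the existence of truth-leaning equilibria (HKP, Proposition 1), for a receiver with payoff $-(a-\nu(e))^2$. Let $(E,\precsim)$ be a finite preordered set, with weights $q>0$ and values $\nu:E\to\mathbb R$. Their result gives a strategy $\sigma$ and a function $\mu:E\to\mathbb R$ such that:

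- $\sigma(\cdot|e)$ is supported on the maximizers of $\mu$ over $\{m:m\precsim e\}$;
- $\sigma(e|e)=1$ if $e$ is such a maximizer;
- on path, $\mu(m)$ is the mean of $\nu$ under the weights $\sigma(m|e)q(e)$, and off path $\mu(m)=\nu(m)$.

Given a sign $s$, call $(\sigma,\mu)$ a *solution for $(q,\nu,s)$* if $(\sigma,s\mu)$ has these properties for the values $s\nu$.

**Lemma A.1.** *If $(\sigma,\mu)$ is a solution and $s\chi:E\to\mathbb R$ is increasing, then for every $m$,*
$$\sum_e\sigma(m|e)\,q(e)\,[\nu(e)-\mu(m)]\,\chi(e)\le0.$$

*Proof.* By symmetry let $s=1$. The sum is unchanged if we replace $\chi(e)$ by $\chi(e)-\chi(m)$, which is nonnegative whenever $\sigma(m|e)>0$. Suppose $e\ne m$ sends $m$. Then $e$ is not a maximizer, so $\mu(e)<\mu(m)$. Every type that can send $e$ can send $m$, so $e$ is off path. Hence $\nu(e)=\mu(e)<\mu(m)$, and every term is nonpositive. ∎

### A.2. Proof of Theorem 1: (c) implies (b)

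*Step 1: consequences of no reversal.* For nonnegative product weights $w(\theta)=\prod_iw_i(\theta_i)$ and decreasing $\psi:\{0,1\}^n\to[0,1]$,
$$\sum_\theta h(\theta)w(\theta)\psi(\theta)\le\Big(\sum_\theta h(\theta)w(\theta)\Big)^+. \tag{2}$$
If $w$ is positive and $\psi$ is the indicator of a lower set, a violation of (2) is a reversal. Every decreasing $\psi$ is a mixture of such indicators, and zero weights follow by continuity.

For $x\in[0,1]^n$, let $\hat H(x)=\sum_\theta h(\theta)\prod_ix_i^{\theta_i}(1-x_i)^{1-\theta_i}$. We claim that
$$\text{there are no }x\le x'\text{ with }\hat H(x)>0>\hat H(x'). \tag{3}$$
Otherwise we can take both points interior and move from $x$ to $x'$ one coordinate at a time. At some step, say in coordinate $i$, $\hat H$ goes from positive to nonpositive. Being affine in $x_i$, it is then positive at $x_i=0$ and negative at $x_i=1$. This is a reversal with $U=\{\theta_i=1\}$.

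Let $\phi(x)=1$ if $\hat H(x')>0$ for some $x'\le x$, and $\phi(x)=0$ otherwise. Then $\phi$ is increasing and equals $1$ where $\hat H>0$. By (3), it equals $0$ where $\hat H<0$.

*Step 2: the equilibrium.* Put $q_i^k(e)=\langle p_i^k,f_i^e\rangle$ and $q_i=q_i^0+q_i^1>0$. Let $(\sigma_i,\mu_i)$ be a solution for $(q_i,q_i^1/q_i,s_i)$. Set $b_i^m=f_i^m$ off path, and let
$$\rho(m)=\phi(\mu_1(m_1),\dots,\mu_n(m_n)).$$
We have $\nu_i(b_i^{m_i})=\mu_i(m_i)$. By (1), $H(b^m)$ is a positive multiple of $\hat H(\mu(m))$, so $\rho$ is optimal. Each sender maximizes $s_i\mu_i$, which is optimal against all messages of the others because $\phi$ is increasing.

Define $x_i^*$ by $s_ix_i^*(e_i)=\max_{m\precsim_ie_i}s_i\mu_i(m)$. The outcome is $\phi(x^*(e))$, a deterministic dominant-strategy mechanism. Its payoff is $\sum_mH(b^m)^+$, where the sum is over profiles of on-path messages.

*Step 3: optimality.* Let $\gamma$ be any dominant-strategy mechanism, and fix a profile $m$ of on-path messages. Let $\lambda_i^k$ be the distribution on $E_i$ proportional to $\sigma_i(m_i|e)q_i^k(e)$. If these weights vanish for one value of $k$, set that distribution equal to the other. Otherwise, $\lambda_i^1-\lambda_i^0$ is a positive multiple of
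$$\sigma_i(m_i|e)\,q_i(e)\,[q_i^1(e)/q_i(e)-\mu_i(m_i)].$$
By Lemma A.1, applied for each fixed $e_{-i}$, the function
$$\psi_m(\theta)=\sum_e\gamma(e)\prod_i\lambda_i^{\theta_i}(e_i) \tag{4}$$
is decreasing in each $\theta_i$. By (1) and (2),
$$W(\gamma)=\sum_m\sum_\theta h(\theta)\,\psi_m(\theta)\prod_i\langle p_i^{\theta_i},b_i^{m_i}\rangle\le\sum_mH(b^m)^+ .$$
So the equilibrium attains $V_D$. ∎

### A.3. Proof of Theorem 1: (a) implies (c)

Since (b) clearly implies (a), this completes the proof. We need three lemmas.

**Lemma A.2.** *If there is a crossing, then (a) fails.*

*Proof.* Let $(f,f',y,y')$ be a crossing for $i$. We may take all vectors strictly positive and, by symmetry, $s_i=1$. Scale up $f'$ so that $H(f+f',y')>0$. Give sender $i$ two types $t\succ o$ with likelihoods $f$ and $f'$. Give each other sender $j$ two incomparable types with likelihoods $\varepsilon y_j$ and $y_j'$, so that she must disclose her type.

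Suppose $t$ is disclosed with positive probability in an equilibrium. Message $o$ has likelihood $f'+\alpha f$ for some $\alpha\in[0,1]$. At $y'$, the receiver therefore approves after $o$ and rejects after $t$. For small $\varepsilon$, type $t$ assigns probability above $1/2$ to $y'$ and strictly prefers $o$, a contradiction.

Every equilibrium outcome is thus independent of $i$'s type. Modify it at the profile $\varepsilon y$ by approving at $t$ and rejecting at $o$. The result is a dominant-strategy mechanism with a strictly higher payoff. ∎

**Lemma A.3.** *A regular environment with no crossing has poles. They can be labeled so that no set $\{\theta_i=1\}$ gives a reversal and, for strictly positive $f,f',y$,*
$$\nu_i(f)<\nu_i(f')\ \text{ and }\ H(f,y)\ge0\quad\Longrightarrow\quad H(f',y)>0. \tag{5}$$

*Proof.* Fix $i$. Write $\ell_y=H(\cdot,y)$, a linear form on $\mathbb R^{\Omega_i}$, and let $L$ be the span of these forms. By multilinearity, $L$ is already spanned as $y$ ranges over any nonempty open set. We show that $\dim L=2$.

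By (R1), there is a product $O$ of open sets of strictly positive vectors such that, for $y\in O$, the form $\ell_y$ is nonzero and has a strictly positive zero. If $\dim L=1$, that zero violates (R2). So the forms $\ell_y$, $y\in O$, are not all proportional. Changing one sender at a time, we find $y^0,y^1\in O$ that differ for a single sender and whose forms $\ell^0,\ell^1$ are independent. By linearity in that sender's vector, $\ell^0+t\ell^1$ equals $\ell_{y'}$ for some $y'\in O$ whenever $|t|$ is small.

Choose $f^*\gg0$ with $\ell^0(f^*)=0\ne\ell^1(f^*)$. For $y$ near $y^0$, the form $\ell_y$ has a zero $f\gg0$ near $f^*$. Then $t=-\ell^0(f)/\ell^1(f)$ is small, and $\ell_{y'}=\ell^0+t\ell^1$ also vanishes at $f$. If $\ell_y$ and $\ell_{y'}$ were independent, some direction $d$ would have $\ell_y(d)>0>\ell_{y'}(d)$, and $f\pm\varepsilon d$ would give a crossing. So $\ell_y$ lies in the span of $\ell^0,\ell^1$ for all $y$ near $y^0$, and $\dim L=2$.

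The vectors $h(\omega_i,\cdot)$ therefore span a plane. By (R2), no nontrivial nonnegative combination of them vanishes. They generate a pointed cone, whose two extreme rays are generated by two of them. The corresponding states are poles. Their vectors are independent, so $\nu_i$ equals $0$ and $1$ at the unit vectors $\delta_{0_i}$ and $\delta_{1_i}$. It lies in $(0,1)$ at strictly positive vectors.

As there is no crossing, we can label the poles so that no $y\ge0$ has
$$H(\delta_{0_i},y)>0>H(\delta_{1_i},y).$$
Then $\{\theta_i=1\}$ gives no reversal. Finally, $H(f,y)$ has the sign of the affine function $(1-x)H(\delta_{0_i},y)+xH(\delta_{1_i},y)$ at $x=\nu_i(f)$. If (5) failed, this function would either vanish identically, contrary to (R3), or be positive at $0$ and negative at $1$, contrary to the labeling. ∎

Call an evidence structure *adverse* if each sender has exactly two types $t_i\succ o_i$, which we identify with their likelihoods, both strictly positive, and $s_i\nu_i(t_i)<s_i\nu_i(o_i)$. Each sender can then prove only news that hurts her.

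**Lemma A.4.** *Under (5), every equilibrium of an adverse structure gives the receiver at most $V_0$.*

*Proof.* Message $o_i$ is on path, with likelihood $o_i+\alpha_it_i$ for some $\alpha_i\in[0,1]$. Its value of $s_i\nu_i$ is strictly higher than that of $t_i$. Suppose $t_i$ is also on path. By (5) and receiver optimality,
$$s_i\rho(o_i,m_{-i})\ge s_i\rho(t_i,m_{-i})$$
for all on-path $m_{-i}$. Type $t_i$ assigns positive probability to each such profile and is willing to disclose, so all these inequalities are equalities. Hence $\rho$ is constant on path. ∎

Now assume (a). Lemmas A.2 and A.3 give poles that satisfy (5). Suppose $(U,z)$ is a reversal. Give sender $i$ types $0$ and $1$ with likelihoods $\delta_{0_i}+\varepsilon\mathbf 1$ and $z_i\delta_{1_i}+\varepsilon\mathbf 1$. Let $0\succ_i1$ if $s_i=1$, and $1\succ_i0$ if $s_i=-1$.

For small $\varepsilon$ this structure is adverse. Its dominant-strategy mechanisms are the decreasing functions on $\{0,1\}^n$. One of them approves exactly outside $U$, and by the definition of a reversal it beats both constant decisions for small $\varepsilon$. So $V_D>V_0$, and Lemma A.4 contradicts (a). ∎

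### A.4. Proof of Proposition 2

*Part (i).* Necessity is Lemma A.2. If there is no crossing, take the poles of Lemma A.3. The sets $\{\theta_i=1\}$ give no reversal, which is all that the proof of (3) used. The other nontrivial upper sets are $\{(1,1)\}$ and the complement of $\{(0,0)\}$. A reversal at either would yield $\theta\le\theta'$ with $h(\theta)>0>h(\theta')$, contrary to (3).

*Part (ii).* We use Theorem 1.2 of Meka (2017), which builds on Ajtai and Linial (1993). There is a constant $c$ such that, for arbitrarily large $n$, some increasing $F:\{-1,1\}^n\to\{-1,1\}$ has the following properties under the uniform distribution, with $\beta=c\log^2n/n$:

- $|\mathbb EF|\le1/5$;
- for every set $Q$ of coordinates, those outside $Q$ fail to determine $F$ with probability at most $\beta|Q|$.

Extend $F$ multilinearly to $[-1,1]^n$. Independent signs with means $y_j$ can be drawn by putting $j$ in $Q$ with probability $|y_j|$, using the sign of $y_j$ on $Q$, and using fair signs elsewhere. Hence
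$$|F(y)-F(0)|\le2\beta\|y\|_1,\qquad 0\le\partial_iF(y)\le\beta(\|y\|_1+1). \tag{6}$$
Let $\delta=n^{-1/8}$, with $n$ large. For $x\in[-1,1]^n$ define
$$\Pi_\pm=\prod_j(1\pm\delta x_j),\qquad y_j^\pm=\frac{(1-\delta)x_j}{1\pm\delta x_j},\qquad \Phi_\pm=\Pi_\pm\,[2\mp F(y^\pm)],$$
$$S=\delta\sum_jx_j,\qquad g=\Phi_+-\Phi_-+S .$$
Note that $|y_j^\pm|\le|x_j|$, and that $g$ is affine in each $x_j$. Take $\Omega_i=\{-1,1\}$, the uniform prior and the payoff $g$. Then $H(f)$ is a positive multiple of $g(x)$, where $x_i$ is the posterior mean of $\omega_i$ given $f_i$.

*At every zero of $g$, all partial derivatives are positive.* Let $R=\delta^2\sum_jx_j^2$. Since $\log(1+v)\le v-v^2/4$ for $|v|\le1/2$, we have $\Pi_\pm\le e^{\pm S-R/4}$. Also $\Pi_\pm\le\Phi_\pm\le3\Pi_\pm$. If $g(x)=0$ and $S\ge0$, then $\Phi_+\le\Phi_-\le3e^{-R/4}$. The case $S\le0$ is symmetric. So $\Pi_\pm\le3e^{-R/4}$ at every zero.

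In $\partial_ig$, the terms from differentiating $\Pi_\pm$ are nonnegative, and $0\le\partial y_i^\pm/\partial x_i\le2$. Using (6), $\|x\|_1\le\sqrt{nR}/\delta$ and $\sqrt R\,e^{-R/4}\le1$, we obtain
$$\partial_ig\ \ge\ \delta-12e^{-R/4}\beta\big(\sqrt{nR}/\delta+1\big)\ \ge\ \delta-12\beta\big(\sqrt n/\delta+1\big)\ >\ 0 .$$

*There is a reversal.* Under the density $\Pi_+$, the coordinates of $\omega$ are independent with mean $\delta$. Given $\omega$, draw independent signs $\omega'_j$ with means $y_j^+(\omega)$. Then $\omega'\le\omega$ and $\omega'$ is uniform. By monotonicity and (6), $F(\omega)\ne F(\omega')$ with probability at most $\beta\delta n$, which tends to $0$. So under the uniform prior,
$$\mathbb E[\Phi_+F]=2F(0)-1+o(1).$$
Symmetrically, $\mathbb E[\Phi_-F]=2F(0)+1+o(1)$. Also $\mathbb E[SF]=\delta\sum_i\partial_iF(0)=o(1)$. Thus $\mathbb E[gF]=-2+o(1)$, while $|\mathbb Eg|=2|F(0)|\le2/5$. The upper set $U=\{F=1\}$ is therefore a reversal at $z=(1,\dots,1)$.

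In particular, $g$ takes both signs and has an interior zero. Positivity of the derivatives at zeros then gives (R1)–(R3), the absence of crossings, and (5) for the poles $0_i=-1$ and $1_i=1$. The argument after Lemma A.4 shows that (a) fails. ∎

### A.5. Proof of Theorem 3

*Only if.* Since $V_D\le V_B$, condition (a) of Theorem 1 holds, and so does (5). By (R1), there is a profile $\bar f\gg0$ with $H(\bar f)=0$. Define the linear forms
$$\ell_i=H(\cdot,\bar f_{-i}),\qquad w_i=P(\cdot,\bar f_{-i}).$$
Choose any $t_i$ with $0\ll t_i\ll\bar f_i$ and $s_i\nu_i(t_i)<s_i\nu_i(\bar f_i)$. Such profiles $t$ form a nonempty open set. With $o_i=\bar f_i-t_i$ we obtain an adverse structure with $V_0=0$. By Lemma A.4 and the hypothesis, $V_B=0$.

Let $c_i=P(t)/w_i(t_i)$. For small $\varepsilon$ of either sign, consider
$$\gamma(e)=\tfrac12+\varepsilon\Big[\mathbf 1\{e=t\}-\sum_ic_i\mathbf 1\{e_i=t_i\}\Big].$$
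The sum in the incentive constraint of type $t_i$ equals $\varepsilon[P(t)-c_iw_i(t_i)]=0$, so $\gamma$ is a Bayesian mechanism. Its payoff is $\varepsilon[H(t)-\sum_ic_i\ell_i(t_i)]$. This is nonpositive for both signs of $\varepsilon$, so
$$\frac{H(t)}{P(t)}=\sum_i\frac{\ell_i(t_i)}{w_i(t_i)}. \tag{7}$$
As (7) holds on an open set, it gives the polynomial identity
$$H\prod_jw_j=P\sum_j\ell_j\prod_{k\ne j}w_k .$$
Hence $w_i$ divides $P\,\ell_i\prod_{k\ne i}w_k$. The form $\ell_i$ is nonzero by (R3), and it vanishes at $\bar f_i$, where $w_i$ does not. So $w_i$ does not divide $\ell_i$. The other $w_k$ involve different variables. Therefore $w_i$ divides $P$ for each $i$.

Comparing degrees, $P$ is a constant multiple of $\prod_iw_i$, so $\pi$ is a product measure. It has full support by (R2). Evaluating the identity at unit vectors shows that $g$ is additive.

*If.* By (R2), each marginal $\pi_i$ has full support. Let $q_i$ be the distribution of $e_i$, and let $v_i(e_i)=\mathbb E[g_i\mid e_i]$. Take a solution $(\sigma_i,\mu_i)$ for $(q_i,v_i,s_i)$, and set $b_i^m=f_i^m$ off path. Approving exactly when $\sum_i\mu_i(m_i)>0$ completes an equilibrium.

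Let $\gamma$ be a Bayesian mechanism and $\chi_i(e_i)=\mathbb E[\gamma\mid e_i]$. By independence, $s_i\chi_i$ is increasing. Draw each $m_i$ from $\sigma_i(\cdot|e_i)$. By Lemma A.1,
$$\mathbb E[g\gamma]=\sum_i\mathbb E[v_i\chi_i]\le\sum_i\mathbb E[\mu_i(m_i)\chi_i(e_i)]=\mathbb E\Big[\gamma\sum_i\mu_i(m_i)\Big]\le\mathbb E\Big(\sum_i\mu_i(m_i)\Big)^+ .$$
The right side is the equilibrium payoff. ∎

### A.6. Proofs of Theorem 4 and Corollary 5

*Step 1: the evidence structure.* Let the crossing involve senders 1 and 2, with all vectors strictly positive. Give every other sender a single type, with her likelihood in the crossing. Then $H$ restricts to a bilinear form $B$. Its rank is at least two, since a rank-one form with a crossing violates (R3).

Denote the vectors of the crossing by $f_1^0,f_1^1,f_2^0,f_2^1$, and let $B_{jk}=B(f_1^j,f_2^k)$. After a small perturbation, this $2\times2$ matrix is nonsingular. Relabeling the vectors, and the actions if necessary, we may assume
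$$B_{00},B_{11}<0<B_{01},B_{10},\qquad B_{01}B_{10}>B_{00}B_{11}.$$
Replace $f_1^1$ by $f_1^1+tf_1^0$, with $t$ just below $-B_{11}/B_{01}$. Then $B_{11}=-\eta$ with $\eta>0$ as small as we like. By the determinant inequality, $B_{10}$ stays bounded away from zero as $\eta\to0$.

Fix $r\in(1/2,1)$ and put $\tau=2r-1$. Scale $f_1^0$ and $f_2^0$, by factors of order $\eta$, so that $B_{01}=B_{10}=r\eta$. In units of $\eta$, payoffs are now
$$W(\gamma)=-d\,\gamma_{00}+r\gamma_{01}+r\gamma_{10}-\gamma_{11},$$
where $d$ lies between two positive constants times $\eta$. Given either type of one sender, the odds that the other has type $0$ are of order $\eta$. They are therefore at most $Cd$, with $C$ independent of $r$ and of small $\eta$.

Let $1\succ_i0$ if $s_i=1$, and $0\succ_i1$ if $s_i=-1$. The dominant-strategy mechanisms are then the increasing ones. Choose $r$, and then $\eta$, so that
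$$4(1+2C)\tau\le\kappa,\qquad 4(1+2C)d\le\tau .$$
Always approving pays $\tau-d>0$, so $V_0=\tau-d$. Approving except at $(0,0)$ pays $\tau$. Hence $V_D-V_0\ge d$.

*Step 2: the senders' incentives.* Let $\gamma$ be the outcome of a Nash equilibrium of an open procedure. Put $u=1-\gamma_{00}$ and $v=1-\gamma_{11}$. A type with more evidence can imitate a type with less, so $\gamma$ is a Bayesian mechanism. For either sign of $s_1$, sender 1's constraint reads
$$\gamma_{01}-\gamma_{11}\le\xi\,(\gamma_{10}-\gamma_{00}),$$
where $\xi\le Cd$ is the odds that her type with more evidence assigns to $e_2=0$. Thus $\gamma_{01}\le\gamma_{11}+Cdu$. The same bound holds for $\gamma_{10}$. Therefore
$$W(\gamma)-V_0=du+v-r(2-\gamma_{01}-\gamma_{10})\le(1+2C)du-\tau v. \tag{8}$$

*Step 3: the receiver's incentives.* Take behavior strategies, and count the receiver's decision as the last move. Given types $(j,k)$, a history has probability $\alpha_j\beta_k$. Here $\beta_k$ is the product of the probabilities of sender 2's moves, and $\alpha_j$ is the product for all other moves. At each move, one of the vectors $\alpha,\beta$ is split additively among the successors and the other is unchanged.

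The function
$$\Psi(\alpha,\beta)=(\alpha_1-r\alpha_0)^+(\beta_1-r\beta_0)^+$$
is subadditive in each argument. So its sum over terminal histories is at least its initial value, $(1-r)^2$.

At a history that ends in rejection, $\Psi\le\alpha_1\beta_1$. A history that ends in approval and has $\Psi>0$ is reached with positive probability, so approval is optimal there. This gives $\alpha_1\beta_1\le r(\alpha_0\beta_1+\alpha_1\beta_0)$, and hence $\Psi\le r^2\alpha_0\beta_0$. Summing over terminal histories,
$$(1-r)^2\le(1-\gamma_{11})+r^2\gamma_{00}.$$
Equivalently, $r^2u\le\tau+v$, so $u\le4(\tau+v)$. Substituting in (8),
$$W(\gamma)-V_0\le4(1+2C)\tau d+[4(1+2C)d-\tau]\,v\le\kappa d\le\kappa(V_D-V_0).$$
This proves Theorem 4.

*Corollary 5.* These environments are regular. With two states, take the state where $g>0$ as each sender's pole $1_i$. A nonempty proper upper set contains $(1,\dots,1)$ and excludes $(0,\dots,0)$, so there is no reversal and Theorem 1 applies.

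With three or more states, fix the likelihoods of senders $3,\dots,n$ at $\mathbf 1$. The resulting two-sender environment is regular, and its matrix $h$ is diagonal with rank at least three. It has no poles, so it has a crossing by Lemma A.3. This is a pairwise crossing of the original environment. ∎

### A.7. Proof of Theorem 6

For $x\in(0,1)^n$, let $\pi_x$ be the posterior after signals with likelihoods $(1-x_i,x_i)$. It is affiliated and has the same support as $\pi$. Put $D_k=u(a_k,\cdot)-u(a_{k-1},\cdot)$.

The derivative of $\mathbb E_{\pi_x}D_k$ with respect to the log odds of $x_i$ is $\operatorname{Cov}(D_k,\omega_i)$. For small $\varepsilon>0$, the function $D_k-\varepsilon\omega_i$ is increasing on the support. By FKG, the covariance is at least $\varepsilon\operatorname{Var}(\omega_i)>0$.

In a disturbed game, the receiver's optimal action is therefore increasing in $x_i$ for each $\zeta$. Any given increase in $x_i$ raises it strictly on a nonempty open set of shocks. So his expected action is strictly increasing in each $x_i$.

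Let $q_i(e)=f_i^e(0)+f_i^e(1)$, and summarize beliefs by $\mu_i(m)=b_i^m(1)/[b_i^m(0)+b_i^m(1)]$. Whatever the others do, sender $i$ ranks her messages by $s_i\mu_i$. The truth-leaning equilibria of every disturbed game are thus exactly the profiles of solutions for $(q_i,\,f_i^e(1)/q_i(e),\,s_i)$, together with a best response of the receiver.

Fix such a profile $\sigma$. Let $V(\sigma)$ be the undisturbed receiver's payoff from best responding to it, and let $V^*$ be the optimal payoff among deterministic dominant-strategy mechanisms. With $x^*$ as in A.2, choosing the largest optimal action at $x^*(e)$ is such a mechanism, and it pays $V(\sigma)$. So $V(\sigma)\le V^*$.

Conversely, let $\gamma$ be any such mechanism, and draw $m$ according to $\sigma$. Each $\mathbf 1\{\gamma\ge a_k\}$ is a two-action dominant-strategy mechanism. By the argument for (4), $\Pr(\gamma\ge a_k\mid\omega,m)$ is decreasing in $\omega$. Applying FKG to the posterior given $m$,
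$$\mathbb E[u(\gamma,\omega)\mid m]\le\mathbb E[u(a_1,\omega)\mid m]+\sum_{k\ge2}\mathbb E[D_k\mid m]\,\Pr(\gamma\ge a_k\mid m).$$
The right side is the payoff from a lottery over actions that depends only on $m$. Hence $V^*=V(\sigma)$.

Holding one profile of solutions fixed and taking a convergent subsequence of action distributions gives a purifiable truthful equilibrium. In any such limit, the senders' optimality conditions are preserved. By upper hemicontinuity, the receiver best responds to the limit beliefs, which obey Bayes' rule on path. Since $V$ is continuous and equals $V^*$ along the sequence, his payoff is $V^*$. ∎
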